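# Solving Dissipative Box Complementarity Problems under the Solvability Condition Takes Θ(n²) Deterministic Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun's projection and contraction method converges for continuous mappings that satisfy a solvability condition, and its line search only needs an upper bound on $[F(x)-F(y)]^T(x-y)$. We study the number of evaluations of such a mapping that are required when this quantity is at most $\omega\|x-y\|^2$, while the size and the Lipschitz constant of $F$ are unrestricted. For $\omega=0$, which includes the skew-symmetric linear case, we give a contraction method that finds an exact solution on a bounded box of $R^n$ with $O(n^2)$ evaluations. This order is optimal: every deterministic method needs $(1/8-o(1))n^2$ evaluations to bring the gap below any prescribed tolerance. For $\omega>0$ and a positive tolerance, the same lower bound is attained up to a logarithmic factor. On a compact convex set, a finite deterministic bound exists if and only if the set is a polytope.

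## 1 Introduction

Let $X\subset R^n$ be a nonempty compact convex set of diameter $D$, let $F:X\to R^n$, and write

$$f(x,y)=F(x)^T(x-y),\qquad \operatorname{gap}(x)=\max_{y\in X}f(x,y). \tag{1.1}$$

The variational inequality problem $VIP(X,F)$ asks for a point of

$$X^*=\{x\in X\mid \operatorname{gap}(x)=0\}. \tag{1.2}$$

Our main case is the nonlinear complementarity problem $NCP(X,F)$, in which $X=\{x\mid l\le x\le u\}$ is a *box* with finite bounds $l_i<u_i$.

**Definition 1.1.** We say that $F$

(a) satisfies the *solvability condition* if $X^*\ne\emptyset$ and

$$f(x,x^*)\ge0\qquad\forall x\in X,\ x^*\in X^*; \tag{1.3}$$

(b) is *one-sided Lipschitz* with constant $\omega\ge0$ if

$$f(x,y)+f(y,x)=[F(x)-F(y)]^T(x-y)\le\omega\|x-y\|^2\qquad\forall x,y\in X; \tag{1.4}$$

(c) is *dissipative* if (1.4) holds with $\omega=0$.

The class of continuous mappings satisfying (a) and (b) is denoted by $\mathcal F(X,\omega)$.

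Sun [15] extended the projection and contraction method of He [10] to continuous mappings with property (a). With $P_X$ the Euclidean projection and $\bar x=P_X[x-\beta F(x)]$, his method reduces $\beta$ until

$$[F(x)-F(\bar x)]^T(x-\bar x)\le(1-\eta)F(x)^T(x-\bar x), \tag{1.5}$$

and then moves along $-F(\bar x)$. Under (1.4), this test is passed as soon as $\beta\omega\le1-\eta$, however large $F$ or its Lipschitz constant may be. Remark 2.2 of [15] observes that (1.5) holds with $\eta=1$ and every $\beta$ for skew-symmetric affine mappings, such as those of linear programming. The same is true of all dissipative mappings.

The known complexity estimates do not share this insensitivity. The decrease guaranteed by [15, (3.16)] has the squared norm of the search direction in its denominator. The $O(\varepsilon^{-2})$ bound of Dang and Lan [6] under (1.3) involves the Lipschitz constant $L$. The closest earlier result known to us is that of Anagnostides, Farina, Sandholm and Zhang [1]. It reaches gap $\varepsilon$ on general convex bodies in time polynomial in $n$, $\log L$ and $\log(B/\varepsilon)$, where $B$ bounds $\|F\|$. Yet an affine mapping is determined by $n+1$ evaluations, whatever its size.

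In this paper we ask how far the independence of $B$ and $L$ can be carried to nonlinear mappings. A *method* is a deterministic rule that evaluates $F$ at adaptively chosen points of $X$ and then returns a point of $X$. It knows $X$, $\omega$ and the tolerance. Only evaluations are counted. We prove the following.

1. On a box, $O(n^2)$ evaluations give an exact solution for every $F\in\mathcal F(X,0)$ (Theorem 3.1).
2. On a box, $O(n^2\log(2n+\omega D^2/\varepsilon))$ evaluations give gap at most $\varepsilon$ for every $F\in\mathcal F(X,\omega)$ (Theorem 3.2).
3. On a box, every method needs $(1/8-o(1))n^2$ evaluations in the worst case, for every $\omega\ge0$ and every tolerance on the gap (Theorem 4.1).
4. For any $\omega\ge0$ and $\varepsilon>0$, some finite number of evaluations suffices for the whole class $\mathcal F(X,\omega)$ if and only if $X$ is a polytope (Theorem 4.2).

These statements also cover the stopping rule of [15], which tests the quantity $\varphi(x,1)=\eta f(x,P_X[x-F(x)])$. Indeed, $P_X[x-F(x)]$ maximizes $f(x,y)-\|x-y\|^2/2$ over $y\in X$, so

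$$\operatorname{gap}(x)-D^2/2\le\varphi(x,1)/\eta\le\operatorname{gap}(x). \tag{1.6}$$

## 2 Basic Preliminaries

Let $X$ be a box and $\Lambda=\operatorname{diag}(u-l)$. Replacing $F$ by $\xi\mapsto\Lambda F(l+\Lambda\xi)$ preserves the values of $f$, and hence the gap, the solvability condition and dissipativity. In proofs about boxes we therefore take $X=[0,1]^n$. In the new variables, (1.4) gives

$$f(x,y)+f(y,x)\le\omega D^2\|x-y\|_\infty^2, \tag{2.1}$$

where $\omega$ and $D$ keep their original values.

For $z,x\in[0,1]^n$ define

$$E(z,x)=\sum_i\Big[z_i\ln\frac{z_i}{x_i}+(1-z_i)\ln\frac{1-z_i}{1-x_i}\Big],$$

$$H(z,x)^2=\sum_i\Big[(\sqrt{z_i}-\sqrt{x_i})^2+(\sqrt{1-z_i}-\sqrt{1-x_i})^2\Big],$$

with $0\ln(0/t)=0$ for $t\ge0$ and $t\ln(t/0)=+\infty$ for $t>0$. Let $\mu_x$ be the law of a random vector $p\in\{0,1\}^n$ with independent components and mean $x$. We use the standard inequalities

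$$H(z,x)^2\le E(z,x),\qquad|\mu_z(U)-\mu_x(U)|\le H(z,x)\quad\forall U\subset R^n. \tag{2.2}$$

The first follows from $\ln t\le t-1$. For the second, let $h_i$ be the $i$th term of $H^2$. Then

$$\sum_p\big(\sqrt{\mu_z(p)}-\sqrt{\mu_x(p)}\big)^2=2-2\prod_i(1-h_i/2)\le H^2,$$

and the Cauchy–Schwarz inequality applies.

**Lemma 2.1** [5]. Let $S\subset[0,1]^n$ be closed and convex, and let $x^*\in S$ satisfy $E(x^*,x)<\infty$. Then $E(\cdot,x)$ has a minimizer $z$ over $S$, and

$$E(x^*,z)\le E(x^*,x)-E(z,x).$$

This is the inequality for $I$-projections, applied to the probability vectors $(z,1-z)/n$. Zero components are allowed.

**Lemma 2.2** [12, Chapter 10]. There is an absolute constant $C_0$ with the following property. For every probability measure on a finite subset of $R^n$, some set of at most $C_0n$ of its points meets every closed halfspace of measure at least $1/500$.

This is the $\varepsilon$-net theorem for halfspaces, whose VC-dimension is $n+1$.

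**Lemma 2.3** [9]. A halfspace whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.

**Lemma 2.4** [2]. Let $Y\subset R^d$ be nonempty, and let $T:Y\to R^d$ satisfy

$$\|T(y)-T(y')\|^2\le[T(y)-T(y')]^T(y-y')\qquad\forall y,y'\in Y.$$

Then $T$ has an extension to $R^d$ that satisfies the same inequality and takes its values in the closed convex hull of $T(Y)$.

For a finite set $V\subset X$ put

$$S(V)=\{z\in X\mid f(p,z)\ge0\ \ \forall p\in V\}. \tag{2.3}$$

This set is closed and convex, it is known once $F$ has been evaluated on $V$, and under (1.3) it contains $X^*$.

**Theorem 2.1.** Let $z\in S(V)$.

(i) If $f(p,z)+f(z,p)\le\theta$ for all $p\in V$, then $f(z,y)\le\theta$ for all $y\in\operatorname{conv}V$.

(ii) If $F$ is dissipative and $\operatorname{conv}V$ contains a neighborhood of $z$ relative to $X$, then $z\in X^*$.

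**Proof.** For $p\in V$ we have $f(z,p)\le\theta-f(p,z)\le\theta$. Since $f(z,\cdot)$ is affine, (i) follows. In case (ii), for $y\in X$ and small $t>0$, part (i) gives $tf(z,y)=f(z,z+t(y-z))\le0$. □

We therefore look for few points whose convex hull contains a large relative neighborhood of a given point of the cube. The construction must work arbitrarily close to the boundary, and it rests on the following estimate.

**Lemma 2.5.** Let $q\in[0,4/5]^n$, $a\in R^n$ and $A=\max\{0,a_1,\dots,a_n\}$. Then

$$\mu_q\{p\mid a^Tp\ge a^Tq-A/2\}\ge1/224. \tag{2.4}$$

**Proof.** First let $Y$ be the sum of the terms $a_i(p_i-q_i)$ over a set of indices on which $|a_i|\le b$. We claim that

$$\Pr(Y\ge-b/2)\ge1/16. \tag{2.5}$$

Let $s^2=\mathbb EY^2$. The case $s=0$ is trivial. If $0<s\le b$, Cantelli's inequality gives

$$\Pr(Y<-b/2)\le s^2/(s^2+b^2/4)\le4/5.$$

If $s>b$, then $\mathbb EY^4\le3s^4+b^2s^2\le4s^4$. Hölder's inequality $s^2\le(\mathbb E|Y|)^{2/3}(\mathbb EY^4)^{1/3}$ then gives $\mathbb E|Y|\ge s/2$. Since $\mathbb EY=0$,

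$$s/4\le\mathbb E\max\{Y,0\}\le s\Pr(Y>0)^{1/2}.$$

This proves (2.5).

Now list the indices with $a_i<-A$ in order of decreasing $|a_i|$.

* If their $q_i$ sum to less than $1/2$, let $I$ consist of all of them, and put $b=A$.
* Otherwise let $I$ be the shortest initial segment of the list with $\sum_Iq_i\ge1/2$, and put $b=\min_I|a_i|$.

In both cases

$$|a_i|\le b\ \ (i\notin I),\qquad\sum_Iq_i\le\frac{13}{10},\qquad\sum_I|a_i|q_i-\frac b2\ge-\frac A2. \tag{2.6}$$

By convexity, $5^{-5t/4}\le1-t$ on $[0,4/5]$. Hence the event that $p_i=0$ for all $i\in I$ has probability at least $5^{-13/8}>1/14$. It is independent of the event in (2.5) for the indices outside $I$. When both occur, (2.6) gives $a^T(p-q)\ge-A/2$. Since $14\cdot16=224$, we obtain (2.4). □

**Theorem 2.2.** Let $\kappa=1/1500$. For every $x\in[0,1]^n$ there is a set $V(x)\subset\{0,1\}^n$ of at most $(C_0+2)n$ points such that

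$$\{z\in[0,1]^n\mid H(z,x)\le\kappa\}\subset\operatorname{conv}V(x). \tag{2.7}$$

**Proof.** The reflections $x_i\mapsto1-x_i$ preserve $H$, so we may assume that all $x_i\le1/2$. Put $y=3x/2$. Let $V_0$ be the set given by Lemma 2.2 for $\mu_y$, and let

$$V(x)=V_0\cup\{0,e_1,\dots,e_n\}.$$

Take $z$ with $H(z,x)\le\kappa$ and put $q=3z/2$. From $\sqrt{z_i}\le\sqrt{1/2}+\kappa$ we get $q_i\le4/5$. The function $\sqrt{1-t^2}$ is Lipschitz with constant $2$ on $[0,\sqrt{4/5}]$. Therefore

$$H(q,y)^2\le5\sum_i(\sqrt{q_i}-\sqrt{y_i})^2\le\tfrac{15}2\kappa^2\le(1/500)^2.$$

Let $a\in R^n$. By (2.2), the halfspace in (2.4) has $\mu_y$-measure at least $1/224-1/500>1/500$, so it contains some $p\in V_0$. Consequently

$$a^Tz=\tfrac23a^Tq\le\tfrac23a^Tp+\tfrac13\max\{0,a_1,\dots,a_n\}\le\max_{v\in V(x)}a^Tv.$$

As $a$ is arbitrary, $z\in\operatorname{conv}V(x)$. □

**Remark 2.1.** Convex hulls of uniformly random vertices are known to contain large neighborhoods of the center of the cube; see [8,11]. In (2.7) the center is arbitrary, and the neighborhood may include parts of the boundary.

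## 3 Algorithms and Convergence Properties

In this section $X=[0,1]^n$. The first algorithm keeps the contraction principle of Algorithms A and B of [15]. It uses $O(n)$ separating inequalities at a time, and its projection is an entropy projection in the sense of Bregman [3]. Alternating between small nets and multiplicative reweighting is also the idea of Clarkson's method for linear programming [4].

**ALGORITHM C** (for dissipative mappings)

Set $x^0=(1/2,\dots,1/2)^T$. For $k=0,1,\dots$:

1. Evaluate $F$ on the set $V_k=V(x^k)$ of Theorem 2.2.
2. Let $x^{k+1}$ minimize $E(\cdot,x^k)$ over $S(V_k)$.
3. If $H(x^{k+1},x^k)<\kappa$, stop and return $x^{k+1}$.

**Theorem 3.1.** Let $X$ be a box and $F\in\mathcal F(X,0)$. Then Algorithm C returns a point of $X^*$ after at most

$$(C_0+2)\,n\,(1+\kappa^{-2}n\ln2)=O(n^2)$$

evaluations, all of them at vertices of $X$.

**Proof.** Fix $x^*\in X^*$. We have $E(x^*,x^0)\le n\ln2$, and $x^*\in S(V_k)$ for every $k$. By induction, Lemma 2.1 and (2.2) show that $x^{k+1}$ is well defined and that

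$$0\le E(x^*,x^{k+1})\le E(x^*,x^k)-H(x^{k+1},x^k)^2. \tag{3.1}$$

Thus the test in Step 3 fails at most $\kappa^{-2}n\ln2$ times.

When the test succeeds, $x^{k+1}$ lies in the set $\{z\in X\mid H(z,x^k)<\kappa\}$. This set is open relative to $X$, and by (2.7) it is contained in $\operatorname{conv}V_k$. Theorem 2.1(ii) gives $x^{k+1}\in X^*$. □

When $\omega>0$, the evaluation points of one iteration have to be close together. We then combine small simplices with the center of gravity method.

**ALGORITHM D** (for one-sided Lipschitz mappings)

Given $\varepsilon>0$, set $\delta=(8n+16n^2\omega D^2/\varepsilon)^{-1}$ and $G_0=X$. For $k=0,1,\dots$:

1. Let $x$ be the centroid of $G_k$. If $x_i\le1/2$, put $a_i=\max\{0,x_i-2\delta\}$ and $s_i=1$. Otherwise put $a_i=\min\{1,x_i+2\delta\}$ and $s_i=-1$.
2. Evaluate $F$ on $V=\{a\}\cup\{a+4n\delta s_ie_i\mid1\le i\le n\}$.
3. If some $z\in S(V)$ satisfies $\|z-x\|_\infty\le\delta$, stop and return $z$.
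4. Choose $g\ne0$ with $g^T(z-x)\ge\delta\|g\|_1$ for all $z\in S(V)$, and set $G_{k+1}=\{y\in G_k\mid g^T(y-x)\ge0\}$.

**Theorem 3.2.** Let $X$ be a box and $F\in\mathcal F(X,\omega)$. Then Algorithm D returns a point of gap at most $\varepsilon$ after at most

$$(n+1)\big[1+2.2\,n\ln(8n+16n^2\omega D^2/\varepsilon)\big]$$

evaluations.

**Proof.** Since $4n\delta\le1/2$, we have $V\subset X$. Every $y\in X$ with $\|y-x\|_\infty\le2\delta$ satisfies $0\le s_i(y_i-a_i)\le4\delta$ for all $i$, and so belongs to $\operatorname{conv}V$. This simplex has diameter $4n\delta$ in the maximum norm.

Suppose that $z$ is returned, and let $y\in X$. Both $z$ and $z+\delta(y-z)$ lie in $\operatorname{conv}V$. By (2.1) and Theorem 2.1(i),

$$\delta f(z,y)=f(z,z+\delta(y-z))\le16n^2\delta^2\omega D^2.$$

Hence $\operatorname{gap}(z)\le\varepsilon$.

If Step 3 does not stop the algorithm, then $S(V)$ is disjoint from the cube $\{y\in R^n\mid\|y-x\|_\infty\le\delta\}$. Separating these two compact convex sets gives the vector $g$. Fix $x^*\in X^*$. As $x^*\in S(V)$, every $y$ with $\|y-x^*\|_\infty\le\delta$ satisfies $g^T(y-x)\ge0$. So each $G_k$ contains all such points of $X$, and its volume is at least $\delta^n$. Lemma 2.3 gives $(1-1/e)^k\ge\delta^n$, whence $k\le2.2\,n\ln(1/\delta)$. □

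**Remark 3.1.** Neither proof uses the continuity of $F$. Of the solvability condition, they use only the existence of one $x^*\in X$ with $f(x,x^*)\ge0$ for all $x\in X$.

**Remark 3.2.** Consider a dissipative mapping satisfying (1.3) on the orthant $R^n_+$, with a solution known to satisfy $\|x^*\|_1\le r$. Take $V=\{0,(r+1)e_1,\dots,(r+1)e_n\}$. By the argument of Theorem 2.1(ii), every $z\in S(V)$ with $\|z\|_1\le r$ is a solution. Thus $n+1$ evaluations suffice there, and the quadratic cost proved below comes from having bounds on both sides.

**Remark 3.3.** On a box, a bound on the size of $F$ also gives a cost linear in $n$, by the strict separation idea of [1]. Let $\omega=0$, $|f|\le B$ and $\varepsilon\le B/2$. If a centroid $x$ has $f(x,p)>\varepsilon$ for some $p\in X$, then $f(p,x)<-\varepsilon$. The central cut $\{y\mid f(p,y)\ge f(p,x)\}$ therefore retains $x^*+(\varepsilon/B)(X-x^*)$, and $O(n\log(B/\varepsilon))$ evaluations suffice. The next section shows that removing the logarithm costs a factor of order $n$.

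## 4 Examples and Lower Bounds

The examples are built against a given method, in the manner of Nemirovski and Yudin [13]. We first choose the answers one at a time, and then construct a continuous mapping that agrees with them.

Fix $\Gamma>0$. A *record* is a list of pairs $(x^i,g^i)\in X\times R^n$, $i=1,\dots,t$, with distinct points $x^i$. Put $f_i(z)=(g^i)^T(x^i-z)$. Given a nonempty polytope $Z\subset X$, we call the record *admissible for $Z$* if

$$f_i(x^j)+f_j(x^i)<0\quad(i\ne j),\qquad f_i(z)>\Gamma\quad(z\in Z,\ 1\le i\le t). \tag{4.1}$$

Admissibility is preserved when $Z$ shrinks. The next lemma adapts the classical argument for extending a monotone set by one point [7].

**Lemma 4.1.** Suppose that a record is admissible for $Z$, that $x\in X\setminus\{x^1,\dots,x^t\}$, and that

$$Z\cap\operatorname{conv}\{x^1,\dots,x^t,x\}=\emptyset. \tag{4.2}$$

Then there is a vector $g$ such that the record extended by $(x,g)$ is admissible for $Z$.

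**Proof.** We must solve the finite system

$$g^T(x-x^i)<-f_i(x)\quad(1\le i\le t),\qquad g^T(z-x)<-\Gamma\quad(z\text{ a vertex of }Z).$$

Suppose that it has no solution. By the theorem of the alternative for strict inequalities [14, Theorem 22.2], there are numbers $\lambda_i,\theta\ge0$, not all zero, and a point $z\in Z$ with

$$\sum_i\lambda_i(x^i-x)=\theta(z-x),\qquad\sum_i\lambda_if_i(x)\ge-\theta\Gamma. \tag{4.3}$$

If all $\lambda_i$ vanish, then $z=x$, contrary to (4.2). So we may rescale to get $\sum_i\lambda_i=1$. Put $\bar x=\sum_i\lambda_ix^i$ and $\bar f=\sum_i\lambda_if_i$. Then $\bar x=(1-\theta)x+\theta z$.

If $\theta\ge1$, then $z$ lies on the segment from $x$ to $\bar x$, again contrary to (4.2). Hence $\theta<1$, and

$$\bar f(\bar x)=(1-\theta)\bar f(x)+\theta\bar f(z)\ge-(1-\theta)\theta\Gamma+\theta\Gamma=\theta^2\Gamma.$$

On the other hand,

$$\bar f(\bar x)=\sum_{i<j}\lambda_i\lambda_j\,[f_i(x^j)+f_j(x^i)]\le0,$$

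with equality only if some $\lambda_i$ equals $1$. It follows that $\theta=0$ and $x=\bar x=x^i$ for some $i$, a contradiction. □

The interpolating mapping must be dissipative and must also satisfy the inequality in (1.3). A projective change of variables turns the latter requirement into a restriction on the range of a monotone mapping.

**Lemma 4.2.** Let a nonempty record be admissible for $\{x^*\}$. Let $\tau$ be an affine function with gradient $a$ such that

$$\tau\ge0\text{ on }X,\qquad\tau(x^*)=0,\qquad\tau(x^i)>0\quad(1\le i\le t).$$

Then there is a continuous dissipative mapping $F:X\to R^n$ such that

(i) $F(x^i)=g^i$ for all $i$;

(ii) $f(x,x^*)>0$ if $\tau(x)>0$;

(iii) $F(x)$ is a multiple of $a$, and hence $f(x,x^*)=0$, if $\tau(x)=0$.

**Proof.** Write $\hat z=(z,1)\in R^{n+1}$. Put $y^i=\hat x^i/\tau(x^i)$, and define $r^i\in R^{n+1}$ by

$$(r^i)^T\hat z=f_i(z)/\tau(x^i)\qquad\forall z\in R^n.$$

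Then $(r^i)^Ty^i=0$, and for $i\ne j$,

$$(r^i-r^j)^T(y^i-y^j)=-\frac{f_i(x^j)+f_j(x^i)}{\tau(x^i)\tau(x^j)}>0.$$

For small $\lambda>0$, Lemma 2.4 therefore applies to the mapping $y^i\mapsto\lambda r^i$. Dividing the extension by $\lambda$, we obtain a continuous monotone mapping

$$M:R^{n+1}\to\operatorname{conv}\{r^1,\dots,r^t\},\qquad M(y^i)=r^i.$$

Let $X_+=\{x\in X\mid\tau(x)>0\}$. For $x\in X_+$ define the affine function

$$h_x(z)=M(\hat x/\tau(x))^T\hat z.$$

It is a convex combination of the functions $f_i/\tau(x^i)$. Put

$$F(x)=h_x(x)\,a-\tau(x)\nabla h_x,\qquad x\in X_+. \tag{4.4}$$

Then

$$f(x,z)=\tau(x)h_x(z)-\tau(z)h_x(x)\qquad\forall z\in R^n. \tag{4.5}$$

For $x=x^i$ the right side is $f_i(z)$, which proves (i). For $z=x^*$ it is $\tau(x)h_x(x^*)>0$, which proves (ii). Moreover, for $x,z\in X_+$,

$$\frac{f(x,z)+f(z,x)}{\tau(x)\tau(z)}=-\Big[M\Big(\frac{\hat x}{\tau(x)}\Big)-M\Big(\frac{\hat z}{\tau(z)}\Big)\Big]^T\Big(\frac{\hat x}{\tau(x)}-\frac{\hat z}{\tau(z)}\Big)\le0. \tag{4.6}$$

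It remains to extend $F$ to the points where $\tau=0$. Let $\psi(x)=\max_if_i(x)/\tau(x^i)$, so that $h_x(x)\le\psi(x)$. Taking $z=x^i$ in (4.5) and (4.6) gives

$$h_x(x)\ge\frac{f_i(x)}{\tau(x^i)}+\tau(x)\,\frac{h_x(x^i)}{\tau(x^i)}\qquad(1\le i\le t).$$

The coefficients of $h_x$ are bounded uniformly in $x$. Hence there is a constant $C$ such that

$$\|F(x)-\psi(x)a\|\le C\tau(x)\qquad\forall x\in X_+.$$

Setting $F(x)=\psi(x)a$ where $\tau(x)=0$ thus makes $F$ continuous on $X$ and gives (iii). Since $X_+$ is dense in $X$, (4.6) shows that $F$ is dissipative on $X$. □

We also need the following form of Minty's lemma. If $F$ is continuous and $f(x,x^*)\ge0$ for all $x\in X$, then $x^*\in X^*$. To see this, take $x=x^*+s(y-x^*)$, divide by $s$, and let $s\downarrow0$.

**Theorem 4.1.** Let $X\subset R^n$ be a box, let $\Gamma>0$, and let the integer $N\ge0$ satisfy

$$N+1\le\lfloor n/4\rfloor\,(n/2-\log_2n). \tag{4.7}$$

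For every method that makes at most $N$ evaluations there is an $F\in\mathcal F(X,0)$, with a unique solution, such that the gap exceeds $\Gamma$ at the returned point and at every evaluated point.

**Proof.** We regard the returned point as one more query. A repeated query receives its earlier answer, so there are at most $N+1$ distinct points to handle.

Let $m=2\lfloor n/4\rfloor$ and $d=n-m$. Then $m$ is even, $m\ge2$ by (4.7), and $d\ge n/2$. Write $x=(v,w)\in[0,1]^m\times[0,1]^d$.

*Choice of the answers.* We maintain bits $\sigma_1,\dots,\sigma_k\in\{0,1\}$, starting with $k=0$, and a closed cube $Q\subset(0,1)^m$ with nonempty interior. Put

$$W=\{w\in[0,1]^d\mid w_j=\sigma_j,\ 1\le j\le k\},\qquad Z=Q\times W.$$

A query point is called *live* if its $w$-part belongs to $W$. After each answer, there will be at most $m$ live points and the record will be admissible for $Z$. When a new point arrives, we include it among the query points and perform three steps.

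1. If there are now $m+1$ live points, then one of the equations $w_{k+1}=0$ and $w_{k+1}=1$ holds for at most $m/2$ of them. Choose that value as $\sigma_{k+1}$, and increase $k$ by one.
2. There are now at most $m$ live points, so their $v$-parts lie in a hyperplane of $R^m$. Replace $Q$ by a subcube with nonempty interior that misses this hyperplane.
3. Choose the answer by Lemma 4.1.

To justify Step 3, note that $[0,1]^m\times W$ is a face of $X$. It therefore meets the convex hull of all query points exactly in the convex hull of the live ones. By Step 2, the latter hull misses $Z$, so (4.2) holds. As $Z$ has only become smaller, the old record is still admissible.

Each increase of $k$ requires at least $m/2$ new points. Thus, throughout the process,

$$k\le\frac{2(N+1)}m\le\frac n2-\log_2n\le d-\log_2n. \tag{4.8}$$

In particular, a free coordinate is always available in Step 1.

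*Construction of the mapping.* At the end, (4.8) shows that $W$ has at least $n>m$ vertices. So some vertex $\sigma$ of $W$ is not the $w$-part of any query point. Choose $v^*\in Q$, and put

$$x^*=(v^*,\sigma),\qquad\tau(v,w)=\sum_{\sigma_j=0}w_j+\sum_{\sigma_j=1}(1-w_j).$$

Then $\tau\ge0$ on $X$, $\tau(x^*)=0$, and $\tau>0$ at all query points.

Since $m$ is even, there is an invertible skew-symmetric $m\times m$ matrix $J$. Let $F_1(v,w)=(J(v-v^*),0)$. Replacing $g^i$ by $g^i-F_1(x^i)$ changes neither $f_i(x^j)+f_j(x^i)$ nor $f_i(x^*)$. Let $F_0$ be the mapping given by Lemma 4.2 for this modified record, and put

$$F=F_0+F_1.$$

This mapping is continuous and dissipative, and $F(x^i)=g^i$ for all $i$. Also $f(x,x^*)\ge0$ on $X$, with equality exactly when $\tau(x)=0$. Hence $x^*\in X^*$.

Let $x=(v,w)$ be any solution. Then $f(x,x^*)\le0$, so $w=\sigma$. By Lemma 4.2(iii), the $v$-part of $F(x)$ is $J(v-v^*)$. The affine function

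$$v'\mapsto f(x,(v',\sigma))=[J(v-v^*)]^T(v-v')$$

is nonpositive on $[0,1]^m$ and vanishes at the interior point $v^*$. Therefore $J(v-v^*)=0$, and $x=x^*$. Thus $X^*=\{x^*\}$ and $F\in\mathcal F(X,0)$.

When run on $F$, the method produces exactly the recorded points. Each of them satisfies $\operatorname{gap}(x^i)\ge f_i(x^*)>\Gamma$. □

Since $\mathcal F(X,0)\subset\mathcal F(X,\omega)$, this lower bound holds for every $\omega\ge0$. Algorithm C is therefore optimal up to a constant factor, and Algorithm D up to a logarithmic factor.

Algorithm A of [15] is stated for general convex sets. The last theorem determines on which compact ones a bound independent of the size of $F$ can exist.

**Theorem 4.2.** Let $X\subset R^n$ be nonempty, compact and convex, and let $\omega\ge0$ and $\varepsilon>0$. The following are equivalent:

(i) $X$ is a polytope;

(ii) for some finite $N$, there is a method that returns a point of gap at most $\varepsilon$ after at most $N$ evaluations, for every $F\in\mathcal F(X,\omega)$.

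**Proof.** Suppose that $X$ has vertices $p^1,\dots,p^m$. Choose a positive integer $K\ge4\omega m^2D^2/\varepsilon$, and evaluate $F$ on

$$V=\Big\{\sum_j\frac{k_j}Kp^j\ \Big|\ k_j\ge0\text{ integers},\ \sum_jk_j=K\Big\}.$$

Return any $z\in S(V)$.

Given $y\in X$, put $y'=z+(y-z)/K$. We can write $z=\sum_j\lambda_jp^j$ and $y'=\sum_j\lambda'_jp^j$ as convex combinations with $|\lambda_j-\lambda'_j|\le1/K$. The polytope

$$\Big\{k\in R^m\ \Big|\ \lfloor K\lambda'_j\rfloor\le k_j\le\lceil K\lambda'_j\rceil,\ \sum_jk_j=K\Big\}$$

contains $K\lambda'$ and has integer vertices. Hence $y'$ is a convex combination of points of $V$ within distance $2mD/K$ of $z$. Theorem 2.1(i), applied to those points, gives

$$f(z,y)=Kf(z,y')\le4\omega m^2D^2/K\le\varepsilon.$$

So (i) implies (ii).

Now suppose that $X$ is not a polytope, and fix a method with at most $N$ evaluations. Since $X$ is the closed convex hull of its exposed points [14, Theorem 18.7], it has infinitely many of them. Choose an integer $q\ge1$ such that the convex hull of any $N+1$ or fewer points of $R^n$ is defined by at most $q$ linear inequalities. Start with a set $U$ of $(2q)^{N+1}$ exposed points, and take $Z=\operatorname{conv}U$ and $\Gamma=\varepsilon$. As before, the returned point counts as a query.

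When a new query point arrives, delete it from $U$ if it is there. The remaining points of $U$ are extreme points of $X$ that have not been queried, so they lie outside the convex hull of the query points. At least

$$(|U|-1)/q\ge|U|/(2q)$$

of them violate one and the same defining inequality of that hull. Keep only these in $U$. Then (4.2) holds, and Lemma 4.1 supplies an answer.

After at most $N+1$ such steps, $U$ is still nonempty. Choose $x^*\in U$, and let $\tau$ be an affine function with $\tau(x^*)=0$ and $\tau>0$ on $X\setminus\{x^*\}$. Lemma 4.2 gives a continuous dissipative $F$ that agrees with all answers and satisfies $f(x,x^*)>0$ for $x\ne x^*$. Thus $X^*=\{x^*\}$ and $F\in\mathcal F(X,\omega)$, while the returned point has gap greater than $\varepsilon$. So (ii) fails. □

**Remark 4.1.** In particular, on a disc in the plane no method has a finite evaluation bound for the class $\mathcal F(X,0)$, although (1.5) then holds for every step size.

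**Remark 4.2.** The lower bounds concern deterministic methods, with accuracy measured by the gap or, through (1.6), by $\varphi(x,1)$. We have not determined the complexity of randomized methods, or whether the logarithmic factor in Theorem 3.2 is necessary. No bound on the arithmetic cost of Algorithms C and D is claimed.
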